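# Clutter inequalities, self-reducibility and fractional decomposable models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studený and Cussens conjectured that their clutter inequalities, together with lower bounds, describe the chordal graph polytope. The conjecture is known to be false. We show that the same inequalities completely describe a computational property. A fractional characteristic imset on a downward closed class of regions defines a Kikuchi estimate of the partition function of a discrete model. Assuming that the imset is non-negative on the maximal regions, we prove that clamping a variable never increases this estimate, in any model, if and only if all clutter inequalities hold. Convexity is not assumed; it follows.

Fractional solutions can therefore be used for inference without rounding. For a fixed clique size, one linear program learns a model that answers every marginal and conditional query in polynomial time. The Kullback–Leibler error of each query, averaged over the evidence, is at most the divergence of the best decomposable model from the input distribution, up to an arbitrarily small additive term. The model is not a graph, and its answers may sum to less than one. Finally, we prove the conjectured description of the chordal graph polytope for super-structures of treewidth two, and show that it fails for treewidth three.

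*Keywords:* learning decomposable models, characteristic imset, clutter inequalities, Kikuchi approximation, clamping, self-reducibility

## 1. Introduction: what the clutter inequalities describe

The usual reason for learning a *decomposable model* is to use it afterwards: a junction tree with small cliques answers marginal and conditional queries efficiently [10]. With cliques of size two, the best model is found by the Chow–Liu algorithm [2]. With cliques of size three, the task is already NP-hard [16]. Polynomial-time methods have therefore settled for a fraction of the optimal likelihood gain [9], or have relied on assumptions about the distribution behind the data [1, 13].

Studený and Cussens [18] approach the task by *integer linear programming*. They encode a chordal graph by its *characteristic imset*, the indicator of its complete sets. They introduced the *clutter inequalities*, proved that these define facets of the convex hull of all such imsets, and conjectured that together with lower bounds they describe it completely. Their further aim was a description for any downward closed class $\mathcal K$ of permitted cliques. The conjecture was later disproved [19]. The polytope given by their inequalities, which we call the *clutter relaxation*, thus has fractional vertices.

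We show that these fractional points have an exact meaning and can be used as they are. The Möbius inversion of a fractional imset is a vector of *counting numbers* for a region-based, or Kikuchi, estimate of the partition function [23]. To *clamp* a variable is to fix each of its values in turn and add up the resulting estimates. We call the imset *self-reducible* if clamping never increases the estimate. This is the property that allows ratios of estimates to be used as conditional probabilities, whatever the order in which the variables are observed.

Our results concern variables with finite state spaces.

- **Completeness (Theorem 1).** A fractional imset that is non-negative on the maximal sets of $\mathcal K$ is self-reducible if and only if it satisfies all clutter inequalities. This holds for every downward closed $\mathcal K$ and every choice of non-trivial state spaces, including binary ones.
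- **Learning and inference (Theorem 2).** Given the marginals of any distribution on $\mathcal K$, one linear program over the clutter relaxation yields a model that fits at least as well as every decomposable model with cliques in $\mathcal K$, up to a prescribed precision. This single model answers all marginal and conditional queries in polynomial time, and the same bound applies to their average logarithmic error. Its answers may sum to less than one.
- **Comparison with chordal graphs (Theorems 3 and 4).** The relaxation equals the chordal graph polytope if the graph of $\mathcal K$ has treewidth at most two. This fails for treewidth three. For every clique size limit $k\ge3$, there are models on which a fractional point gives an exponentially better bound than every mixture of junction trees with that limit.

The closest earlier result is due to Weller and Domke [22], who proved that clamping never increases the tree-reweighted bound of a pairwise model. The easier half of Theorem 1 extends their argument. Bounds from mixtures of trees and hypertrees were introduced by Wainwright, Jaakkola and Willsky [21]; other higher-order bounds appear in [3, 6, 11]. A weaker relative of the clutter inequalities, with right-hand side 0 in place of 1, is known to imply convexity of the Kikuchi free energy [7, 12, 14]. Loh and Wibisono [12] proved it necessary for two-layer region graphs. Self-reducibility is stronger than being a convex upper bound (Example 2), and we know of no earlier characterization of it.

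The longer proofs are in the appendices.

## 2. Basic concepts

Let $N$ be a non-empty finite set of variables and $n=|N|$. Each $a\in N$ has a finite state space $X_a$ with at least two elements, and $X_T=\prod_{a\in T}X_a$.

### 2.1. Notation and terminology

A *complex* is a class $\mathcal K$ of non-empty subsets of $N$ that contains all singletons and is closed under non-empty subsets. A *filter* is a class of non-empty subsets of $N$ closed under supersets. The minimal members of a filter form a *clutter* $\mathcal L$, and the filter is then denoted by $\mathcal L^\uparrow$. We write $S^\uparrow$ for the filter of all supersets of $S$. A set function $\varphi$ is *monotone* if $S\subseteq T$ implies $\varphi(S)\le\varphi(T)$.

The indicator of a statement is $\delta(\cdot)$. The entropy $H$ and the divergence $\mathrm{KL}$ use natural logarithms. We often use the fact that marginalization does not increase $\mathrm{KL}$.

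### 2.2. Imsets and two polytopes

A *fractional imset* on a complex $\mathcal K$ is a real function $\mathsf c$ on the non-empty subsets of $N$ that equals 1 on singletons and 0 outside $\mathcal K$. Its *counting numbers* are

$$\mathsf m(T)=\sum_{S\supseteq T}(-1)^{|S\setminus T|}\,\mathsf c(S).$$

They also vanish outside $\mathcal K$. For a class $\mathcal F$, put $\mathsf m(\mathcal F)=\sum_{T\in\mathcal F}\mathsf m(T)$. Möbius inversion gives $\mathsf m(S^\uparrow)=\mathsf c(S)$.

The characteristic imset of a chordal graph $G$ is $\mathsf c_G(S)=\delta(S\text{ is complete in }G)$. Its counting numbers are 1 on cliques, minus the multiplicity on separators, and 0 elsewhere [18]. The *chordal graph polytope* $D_N^{\mathcal K}$ is the convex hull of the imsets $\mathsf c_G$ of chordal graphs whose cliques lie in $\mathcal K$.

**Definition 1** (clutter relaxation). The polytope $C_N^{\mathcal K}$ consists of the fractional imsets on $\mathcal K$ that satisfy the *lower bounds*

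$$\mathsf c(K)\ge0\qquad\text{for all maximal }K\in\mathcal K,\tag{1}$$

and, for every clutter $\mathcal L$ containing a singleton, the *clutter inequality*

$$\mathsf m(\mathcal L^\uparrow)=\sum_{\emptyset\ne\mathcal B\subseteq\mathcal L}(-1)^{|\mathcal B|+1}\,\mathsf c\Big(\bigcup\mathcal B\Big)\ \ge\ 1.\tag{2}$$

The equality in (2) is inclusion–exclusion. It is shown in [18] that $D_N^{\mathcal K}\subseteq C_N^{\mathcal K}$. When $\mathcal K$ consists of all sets of size at most $k$, we write $D_N^k$ and $C_N^k$. Conjectures 1 and 2 of [18] assert that these two polytopes coincide.

### 2.3. Kikuchi estimates and clamping

A *potential* $\theta$ consists of functions $\theta_T:X_T\to\mathbb R\cup\{-\infty\}$ for $T\in\mathcal K$. Put $\theta(x)=\sum_T\theta_T(x_T)$. The *partition function* is $Z(\theta)=\sum_x e^{\theta(x)}$.

The *local polytope* $\mathbb L(\mathcal K)$ consists of the families $\tau=(\tau_T)_{T\in\mathcal K}$ of distributions on $X_T$ in which $\tau_S$ is a marginal of $\tau_T$ whenever $S\subseteq T$. Define

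$$\langle\theta,\tau\rangle=\sum_{T\in\mathcal K}\sum_{x_T}\theta_T(x_T)\,\tau_T(x_T),\qquad H_{\mathsf c}(\tau)=\sum_{T\in\mathcal K}\mathsf m(T)\,H(\tau_T),$$

where $0\cdot(-\infty)=0$. We call $\tau$ *feasible* if $\langle\theta,\tau\rangle$ is finite. The feasible families form a face of $\mathbb L(\mathcal K)$, on which both functions are continuous.

For a configuration $x_U$ of $U\subseteq N$, the *clamped Kikuchi estimate* is

$$Z_{\mathsf c}(\theta\mid x_U)=\max\Big\{e^{\langle\theta,\tau\rangle+H_{\mathsf c}(\tau)}\ :\ \tau\in\mathbb L(\mathcal K),\ \ \tau_a(x_a)=1\text{ for }a\in U\Big\}.\tag{3}$$

This is a global maximum, and $H_{\mathsf c}$ need not be concave. For $U=\emptyset$ we write $Z_{\mathsf c}(\theta)$. For $U=N$ the value is $e^{\theta(x)}$.

**Definition 2** (self-reducibility). A fractional imset $\mathsf c$ on $\mathcal K$ is *self-reducible* if

$$\sum_{x_\gamma\in X_\gamma}Z_{\mathsf c}(\theta\mid x_\gamma)\le Z_{\mathsf c}(\theta)$$

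for every finite-valued potential $\theta$ and every $\gamma\in N$.

The inequality then holds for all potentials. To see this, replace $-\infty$ by $-j$ and let $j\to\infty$: on a compact set, the maxima of a decreasing sequence of continuous functions converge to the maximum of the limit. Clamping can itself be imposed by values $-\infty$, so a self-reducible imset satisfies

$$\sum_{x_Y}Z_{\mathsf c}(\theta\mid x_U,x_Y)\le Z_{\mathsf c}(\theta\mid x_U)\qquad\text{for all disjoint }U,Y\subseteq N.\tag{4}$$

Self-reducibility is preserved by two kinds of restriction. First, states can be forbidden, so it passes to smaller state spaces. Second, for $\emptyset\neq M\subseteq N$, let $\mathsf c_M$ and $\mathcal K_M$ be the restrictions of $\mathsf c$ and $\mathcal K$ to subsets of $M$. The counting numbers of $\mathsf c_M$ are

$$\mathsf m_M(T)=\sum_{T'\cap M=T}\mathsf m(T').$$

Clamping all variables outside $M$ turns $\mathbb L(\mathcal K)$ into $\mathbb L(\mathcal K_M)$ and $H_{\mathsf c}$ into $H_{\mathsf c_M}$. Hence $\mathsf c_M$ is self-reducible whenever $\mathsf c$ is.

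## 3. Examples: small sets of variables

In the first two examples, the variables are binary. The potential is 0 on permitted configurations and $-\infty$ on the others.

**Example 1** (two variables). Let $N=\{a,b\}$ and $\rho=\mathsf c(N)$. The relaxation is the interval $0\le\rho\le1$. If only $x_a=x_b$ is permitted, then $Z_{\mathsf c}(\theta)=\max\{1,2^{2-\rho}\}$, while the clamped estimates add up to 2. Self-reducibility therefore forces the clutter inequality $\rho\le1$.

**Example 2** (a convex upper bound that is not self-reducible). Let $N=\{a,b,\gamma\}$ and

$$H_{\mathsf c}(\tau)=H(\tau_a)+H(\tau_b)+\big[H(\tau_N)-H(\tau_{ab})\big].$$

This function is concave and at least $H(\tau_N)$, so $Z_{\mathsf c}\ge Z$ always. However, $\mathsf c(ab)=0$ and $\mathsf c(N)=1$, which violates (2) for $\mathcal L=\{ab,\gamma\}$. If only configurations of even parity are permitted, then $Z_{\mathsf c}(\theta)=4$, and clamping $\gamma$ gives $4+4$.

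**Example 3** (a point that is not a mixture of chordal graphs). Let $N=\{z,1,\dots,6\}$. Put $\mathsf m=\frac12$ on the triples $z12$, $z34$, $z56$, put $\mathsf m=1$ on the pairs $23$, $45$, $61$, and put $\mathsf m=-\frac12$ on all singletons. The other counting numbers are 0. Then $\mathsf c\geq0$, and $\mathsf c=1$ on singletons.

Consider a filter whose singletons form a set $U\ne\emptyset$. If $U$ meets $t$ of the three triples and $r$ of the three pairs, the filter has weight at least $(t+2r-|U|)/2$. There are three cases.

- If $z\in U$, then $t=3$ and $|U|\le2r+1$.
- If $U$ is a proper subset of the hexagon $1,\dots,6$, then $t+r\ge|U|+1$ and $r\ge1$.
- If $U$ is the whole hexagon, then $t+2r-|U|=3$.

So (2) always holds.

Suppose $\mathsf c$ were a mixture of chordal graphs. Each of them would contain the three pairs and none of the triangles $z23$, $z45$, $z61$. It could then contain at most one of $z12$, $z34$, $z56$. But $\mathsf c$ sums to $\frac32$ on these triples. The edges on which $\mathsf c$ is positive form a wheel, which is planar and has treewidth three.

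## 4. Clutter inequalities in terms of monotone functions

The following form of the inequalities connects them with information theory.

**Lemma 1** (monotone functions). Let $\mathsf c\in C_N^{\mathcal K}$. Then $1\ge\mathsf c(S)\ge\mathsf c(T)\ge0$ whenever $\emptyset\neq S\subseteq T$. Moreover, for every monotone $\varphi:\mathcal K\to[0,\infty)$,

$$\sum_{T\in\mathcal K}\mathsf m(T)\,\varphi(T)\ \ge\ \mathsf c(L)\,\varphi(L)\ \ge\ 0\qquad\text{for all }L\in\mathcal K.\tag{5}$$

*Proof.* Let $\mathcal F$ be a filter, $a\in N$ and $\mathcal A=\{a\}^\uparrow$. We have

$$\mathsf m(\mathcal F)+\mathsf m(\mathcal A)=\mathsf m(\mathcal F\cup\mathcal A)+\mathsf m(\mathcal F\cap\mathcal A).$$

Here $\mathsf m(\mathcal A)=1$, and $\mathsf m(\mathcal F\cup\mathcal A)\ge1$ by (2). Hence $\mathsf m(\mathcal F)\ge\mathsf m(\mathcal F\cap\mathcal A)$. Applying this successively to the elements of a set $L\in\mathcal F$ gives

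$$\mathsf m(\mathcal F)\ge\mathsf m(L^\uparrow)=\mathsf c(L).\tag{6}$$

The choice $\mathcal F=S^\uparrow$ shows that $\mathsf c$ is non-increasing. By (1) it is then non-negative, and so every filter has non-negative weight.

For $s\ge0$, let $\mathcal F_s$ be the filter generated by $\{T\in\mathcal K:\varphi(T)>s\}$. By monotonicity, it contains no other sets of $\mathcal K$. The sum in (5) therefore equals $\int_0^\infty\mathsf m(\mathcal F_s)\,ds$. The integrand is non-negative, and by (6) it is at least $\mathsf c(L)$ for $s<\varphi(L)$. □

## 5. The completeness theorem

**Lemma 2** (sufficiency). If $\mathsf c\in C_N^{\mathcal K}$, then $H_{\mathsf c}$ is concave on $\mathbb L(\mathcal K)$ and $\mathsf c$ is self-reducible.

*Proof.* Let $\tau=\sum_i\lambda_i\tau^i$ be a convex combination in $\mathbb L(\mathcal K)$ with positive weights. The function

$$\varphi(T)=H(\tau_T)-\sum_i\lambda_iH(\tau^i_T)=\sum_i\lambda_i\,\mathrm{KL}(\tau^i_T\,\|\,\tau_T)$$

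is non-negative and monotone. By (5), for any $\gamma\in N$,

$$H_{\mathsf c}(\tau)-\sum_i\lambda_iH_{\mathsf c}(\tau^i)\ \ge\ \varphi(\{\gamma\})\ \ge\ 0.\tag{7}$$

This proves concavity.

Now fix a finite potential $\theta$ and let $i$ range over $X_\gamma$. Let $\tau^i$ attain $Z_i=Z_{\mathsf c}(\theta\mid x_\gamma=i)$, and take $\lambda_i=Z_i/\sum_jZ_j$. Then $\varphi(\{\gamma\})=H(\lambda)$, and (7) yields

$$\log Z_{\mathsf c}(\theta)\ \ge\ \langle\theta,\tau\rangle+H_{\mathsf c}(\tau)\ \ge\ \sum_i\lambda_i\log Z_i+H(\lambda)\ =\ \log\sum_iZ_i.\qquad\square$$

**Lemma 3** (necessity). A self-reducible fractional imset that satisfies (1) satisfies all clutter inequalities.

The proof is in Appendix A. Its idea is to add to a model one configuration of small weight $t$, which can be told apart from the others exactly on the sets of a given filter $\mathcal F$. The clamped sum grows linearly in $t$. If $\mathsf m(\mathcal F)<1$, the unclamped estimate grows only by $o(t)$. Since concavity is not assumed, the location of the global maximizers has to be controlled; this is done by induction on $n$.

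The two lemmas give the main result.

**Theorem 1** (completeness of the clutter inequalities). *Let $\mathcal K$ be any complex, and fix any finite state spaces with at least two elements each. Let $\mathsf c$ be a fractional imset on $\mathcal K$ that is non-negative on the maximal sets of $\mathcal K$. Then $\mathsf c$ is self-reducible if and only if it satisfies all clutter inequalities.*

The sign assumption is needed for the self-reducible imsets to form the polytope $C_N^{\mathcal K}$. In Example 1, the mixing argument of Lemma 2 also proves self-reducibility for $\rho<0$.

**Corollary 1** (convexity, bounds and sampling). Let $\mathsf c$ be self-reducible and satisfy (1). Then $H_{\mathsf c}$ is concave, and $Z(\theta)\le Z_{\mathsf c}(\theta)$ for all $\theta$. If $Z(\theta)>0$, the values (3) give an exact rejection sampler for $e^{\theta(x)}/Z(\theta)$ with acceptance probability $Z(\theta)/Z_{\mathsf c}(\theta)$.

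*Proof.* Concavity follows from Lemmas 3 and 2. The bound is (4) with $U=\emptyset$ and $Y=N$.

The sampler is the standard one for self-reducible bounds [8]. Visit the variables in any order. Given $x_U$, choose the next value $x_\gamma$ with probability $Z_{\mathsf c}(\theta\mid x_U,x_\gamma)/Z_{\mathsf c}(\theta\mid x_U)$, and reject with the remaining probability. The ratios telescope, so $x$ is returned with probability $e^{\theta(x)}/Z_{\mathsf c}(\theta)$. □

**Corollary 2** (facets). Let $n\ge2$ and let $\mathcal K$ contain all non-empty sets. The self-reducible imsets with $\mathsf c(N)\ge0$ form a polytope whose facets are exactly those listed in Conjecture 1 of [18]: the lower bound, and the inequalities (2) with $|\bigcup\mathcal L|\ge2$.

*Proof.* By Theorem 1, this polytope is $C_N^n$. It contains the full-dimensional polytope $D_N^n$, for which the listed clutter inequalities define facets [18]. They therefore define facets of $C_N^n$.

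The lower bound is tight at the empty graph and at each graph whose only non-singleton clique is a set $S\ne N$. These are $2^n-n-1$ affinely independent points, which equals the dimension. □

## 6. Learning and inference with fractional decomposable models

Let $p$ be any distribution on $X_N$, for example the empirical distribution of a database. We write $H_{\mathsf c}(p)$ for the value of $H_{\mathsf c}$ at the marginals of $p$, and put

$$\Delta(\mathsf c)=H_{\mathsf c}(p)-H(p).$$

This is an affine function of $\mathsf c$. For a chordal graph $G$, the number $\Delta(\mathsf c_G)$ is the minimum of $\mathrm{KL}(p\,\|\,q)$ over all $q$ in the decomposable model of $G$ [10, 16]. Maximum likelihood learning asks for

$$\Delta^*=\min\{\Delta(\mathsf c_G):G\text{ chordal with cliques in }\mathcal K\}.$$

We now attach a model to every $\mathsf c\in C_N^{\mathcal K}$. By Lemma 1, the class $\mathcal K^+=\{S:\mathsf c(S)>0\}$ is a complex and $\mathsf c\in C_N^{\mathcal K^+}$.

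**Definition 3** (fractional decomposable model). For $T\in\mathcal K^+$, let $\theta_T=\mathsf m(T)\log p_T$ on the support of $p_T$ and $\theta_T=-\infty$ elsewhere. The *fractional decomposable model* of $(\mathsf c,p)$ is the function

$$Q(x_U)=Z_{\mathsf c}(\theta\mid x_U),$$

computed on the complex $\mathcal K^+$. When $Q(x_U)>0$, put $Q(x_Y\mid x_U)=Q(x_U,x_Y)/Q(x_U)$.

This choice of potential, and the use of one approximation for both fitting and prediction, follow Wainwright [20]. For disjoint $U$ and $Y$, the error of the corresponding query is

$$\operatorname{err}(Y\mid U)=\sum_{x:\,p(x)>0}p(x)\log\frac{p(x_Y\mid x_U)}{Q(x_Y\mid x_U)}.$$

**Lemma 4** (all queries are controlled by the objective). Let $\mathsf c\in C_N^{\mathcal K}$.

(i) The value of $Q$ on the empty configuration is 1. If $Q(x_U)>0$, then $\sum_{x_Y}Q(x_Y\mid x_U)\le1$.

(ii) If $p_T(x_T)>0$ for all $T\in\mathcal K^+$, then $Q(x)=\prod_{T\in\mathcal K^+}p_T(x_T)^{\mathsf m(T)}$. Otherwise $Q(x)=0$.

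(iii) All errors are non-negative, and for every ordered partition $Y_1,\dots,Y_r$ of $N$,

$$\sum_{j=1}^r\operatorname{err}(Y_j\mid Y_1\cup\dots\cup Y_{j-1})=\Delta(\mathsf c).\tag{8}$$

In particular, $\operatorname{err}(Y\mid U)\le\Delta(\mathsf c)$ for all disjoint $U$ and $Y$.

*Proof.* For feasible $\tau$, the exponent in (3) equals

$$-\sum_T\mathsf m(T)\,\mathrm{KL}(\tau_T\,\|\,p_T).$$

It is at most 0 by (5), and it equals 0 at the marginals of $p$. Together with Lemma 2 and (4), this proves (i). Part (ii) is the case $U=N$ of (3).

If $p(x)>0$, then $Q(x_U)\ge Q(x)>0$, so the errors are finite. They are non-negative by (i) and Jensen's inequality. The sum in (8) telescopes to $\sum_xp(x)\log\big(p(x)/Q(x)\big)$, which equals $\Delta(\mathsf c)$ by (ii). For the last claim, use the blocks $U$, $Y$ and $N\setminus(U\cup Y)$. □

The expression in (ii) has the form of Studený's product formula [17]. If $\mathsf c=\mathsf c_G$, it is the junction tree formula and sums to 1. All inequalities (4) are then equalities, and $Q(x_U)$ is the usual marginal of the fitted decomposable model.

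**Theorem 2** (learning and inference in polynomial time). *Suppose we are given an explicitly listed complex $\mathcal K$, rational tables of the marginals $p_T$, $T\in\mathcal K$, of a distribution $p$, and a rational $\varepsilon\in(0,1)$. Each of the following can be done in time polynomial in the input size and $\log(1/\varepsilon)$.*

(a) *Find $\mathsf c\in C_N^{\mathcal K}$ with $\Delta(\mathsf c)\le\Delta^*+\varepsilon$. Its model $Q$ satisfies*

$$\operatorname{err}(Y\mid U)\le\Delta^*+\varepsilon\qquad\text{simultaneously for all disjoint }U,Y\subseteq N,$$

*and the same bound holds for every sum (8).*

(b) *Given any $U\subseteq N$ and $x_U$, decide whether $Q(x_U)=0$, and otherwise compute $\log Q(x_U)$ within $\varepsilon$.*

*Proof.* (a) Fix $\gamma\in N$. Minimizing $\mathsf m(\mathcal F)$ over the upward closed subclasses of $\mathcal K$ that contain $\{\gamma\}$ is a minimum-weight closure problem, which is solved by one minimum cut [15]. Thus the inequalities (2) can be separated by $n$ minimum cuts. This is the separation scheme of [18], restricted to $\mathcal K$.

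In the coordinates $\mathsf m$, all constraints have zero-one coefficients. By the equivalence of separation and optimization for rational polyhedra [5, §6.4], linear functions can be minimized over $C_N^{\mathcal K}$ in polynomial time.

Minimize $\sum_T\mathsf m(T)H(p_T)$, with the entropies rounded to accuracy $\varepsilon/(2|\mathcal K|^2)$. Since $0\le\mathsf c\le1$, we have $|\mathsf m(T)|\le|\mathcal K|$, so the result is within $\varepsilon$ of the true minimum. As $D_N^{\mathcal K}\subseteq C_N^{\mathcal K}$, we obtain $\Delta(\mathsf c)\le\Delta^*+\varepsilon$. Lemma 4 gives the error bounds.

(b) The feasible families clamped to $x_U$ form a rational polytope of polynomial size. Linear programming decides whether it is empty, which is the case $Q(x_U)=0$. Otherwise it provides the affine hull and a relatively interior ball of polynomial encoding length.

On this polytope, the exponent in (3) is concave by Lemma 2. It is bounded by a number of polynomial encoding length and can be evaluated to any precision. Its hypograph, truncated from below, is therefore a convex body with known inner and outer balls and a weak membership oracle. Linear functions can be maximized over such a body within $\varepsilon$ in polynomial time [5, §4.3]. □

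For a fixed clique size limit, the tables have polynomial size and can be computed from a database. Two further consequences deserve mention.

**The order of the queries may depend on the data.** Suppose the variables of a configuration $x$ with $Q(x)>0$ are revealed one by one, in an order chosen with full knowledge of $x$. The cumulative logarithmic loss of the predictions $Q(x_\gamma\mid x_U)$ is always $-\log Q(x)$. Normalizing the predictions can only decrease it.

**Inference does not require finding the graph.** Suppose $p$ belongs to some unknown decomposable model with cliques in $\mathcal K$. Then $\Delta^*=0$. Pinsker's inequality, with the missing mass placed on an extra state, gives

$$\sum_{x_U}|Q(x_U)-p(x_U)|\le\sqrt{2\varepsilon}\qquad\text{for every }U\subseteq N.$$

No positivity or faithfulness assumption is involved.

When $\Delta(\mathsf c)>0$, the answers of $Q$ need not be the conditionals of a single joint distribution. No chordal graph is produced, so there is no conflict with the hardness result of [16].

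## 7. Comparison with the chordal graph polytope

The *graph of* $\mathcal K$, also called the super-structure, has the two-element members of $\mathcal K$ as its edges. When this graph is series-parallel, the description conjectured in [18] is correct.

**Theorem 3** (treewidth two). *If the graph of $\mathcal K$ has treewidth at most two, then $C_N^{\mathcal K}=D_N^{\mathcal K}$. The equality fails for some $\mathcal K$ whose graph is planar and has treewidth three.*

The second statement is Example 3, and the first is proved in Appendix B. Goemans [4] proved a result of the same kind for the Steiner tree polytope.

The estimates $Z_{\mathsf c}$ with $\mathsf c\in D_N^k$ are hypertree-reweighted bounds in the sense of [21]. Self-reducible imsets outside $D_N^k$ can do much better. Call $\sum_aH(p_a)-H_{\mathsf c}(p)$ the *gain* of $\mathsf c$. It is the increase in expected log-likelihood over the independence model.

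**Theorem 4** (the advantage of fractional points). *For every $k\ge3$ and $\varepsilon>0$, there are a set $N$ of binary variables and a point $\mathsf c\in C_N^k$ with the following properties.*

(a) *For some potential $\theta$ with values in $\{0,-\infty\}$,*

$$1\le Z(\theta)\le Z_{\mathsf c}(\theta)\le2^{\varepsilon n},\qquad\text{while}\qquad Z_{\mathsf d}(\theta)\ge2^{\left(1-\frac4{k+2}-\varepsilon\right)n}\ \text{ for all }\mathsf d\in D_N^k.$$

(b) *For some strictly positive distribution, the gain of $\mathsf c$ is positive and at least $\frac{k+2}4-\varepsilon$ times the gain of every chordal graph with cliques of size at most $k$.*

The proof is in Appendix C. For large $k$, the fractional bound in (a) is close to the truth on the exponential scale, while all hypertree-reweighted bounds are close to the trivial value $2^n$.

## 8. Conclusion: open tasks

Subject to the lower bounds, the clutter inequalities describe exactly the self-reducible Kikuchi estimates, for every downward closed class of regions. If a decomposable model is wanted only for answering probability queries, Theorem 2 allows the integer program to be replaced by its relaxation.

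Three questions remain open:

1. Can the guarantee of Theorem 2 be met by a normalized joint distribution with efficiently computable marginals?
2. Can message passing replace the ellipsoid method in that theorem with a good running time?
3. For exactly which complexes does $C_N^{\mathcal K}=D_N^{\mathcal K}$ hold?

## Appendix A. Proof of Lemma 3

We must show that a self-reducible imset satisfying (1) has $\mathsf m(\mathcal F)\ge1$ for every filter $\mathcal F$ containing a singleton. By §2.3, we may assume that all state spaces are $\{0,1\}$. The symbol $\mathbf 1$ denotes the all-ones configuration of any set of variables. The following test does not use (1).

**Lemma 5** (adding a rare configuration). Let $\mathsf c$ be self-reducible on $\mathcal K$ and vanish outside a complex $\mathcal K'\subseteq\mathcal K$. Let $\theta$ be a potential that is zero on the sets outside $\mathcal K'$. For $\sigma\in\mathbb L(\mathcal K')$, put $\Phi(\sigma)=\langle\theta,\sigma\rangle+H_{\mathsf c}(\sigma)$. Let $\mathcal F$ be a filter containing $\{\gamma\}$, and assume:

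(a) $\theta(\mathbf 1)$ is finite and $Z_{\mathsf c}(\theta\mid x_\gamma=0)=1$.

(b) Every feasible $\sigma\in\mathbb L(\mathcal K')$ has $\sigma_T(\mathbf 1)=\sigma_\gamma(1)$ for all $T\in\mathcal K'\cap\mathcal F$.

(c) Every $\sigma\in\mathbb L(\mathcal K')$ with $\sigma_\gamma(1)=0$ has $\Phi(\sigma)\le0$, and equality implies $\sigma_T(\mathbf 1)>0$ for all $T\in\mathcal K'\setminus\mathcal F$.

Then $\mathsf m(\mathcal F)\ge1$.

*Proof.* For $0<t<1$, let $\theta^t$ arise from $\theta$ by adding $\log t$ to $\theta_{\{\gamma\}}(1)$. Put $\kappa=e^{\theta(\mathbf 1)}>0$. The estimate for $\theta^t$ clamped to $x_\gamma=0$ is 1, and the estimate clamped to $x_\gamma=1$ is at least $\kappa t$.

Let $\tau^t$ be the restriction to $\mathcal K'$ of a global maximizer for $Z_{\mathsf c}(\theta^t)$, and put $\eta=\eta_t=\tau^t_\gamma(1)$. Self-reducibility gives

$$\eta\log t+\Phi(\tau^t)\ \ge\ \log(1+\kappa t)\ >\ 0.\tag{A.1}$$

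Since $\Phi$ is bounded above, $\eta\to0$ as $t\to0$. Pass to a sequence $t\to0$ along which $\tau^t$ converges to some $\sigma$. Then $\sigma$ is feasible and $\sigma_\gamma(1)=0$. Moreover $\Phi(\sigma)\ge0$, because $\Phi(\tau^t)>0$. By (c), $\sigma_T(\mathbf 1)>0$ for all $T\in\mathcal K'\setminus\mathcal F$.

Let $\pi$ be the family of point masses at $\mathbf 1$, and define $\sigma^t$ by

$$\tau^t=\eta\,\pi+(1-\eta)\,\sigma^t.$$

By (b), $\sigma^t_T(\mathbf 1)=0$ for $T\in\mathcal K'\cap\mathcal F$. There is also an $\alpha\in(0,1)$ such that, far enough along the sequence, $\sigma^t_T(\mathbf 1)\ge\alpha$ for all $T\in\mathcal K'\setminus\mathcal F$. Hence $\sigma^t\in\mathbb L(\mathcal K')$, and $\Phi(\sigma^t)\le0$ by (c).

Consider $I_T=H(\tau^t_T)-(1-\eta)H(\sigma^t_T)$ for $T\in\mathcal K'$.

- If $T\in\mathcal F$, the two mixed distributions have disjoint supports. So $I_T=h(\eta)$, where $h$ is the binary entropy.
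- If $T\notin\mathcal F$, concavity of entropy gives $I_T\ge0$. Bounding $H(\tau^t_T)$ by the cross-entropy with respect to $\sigma^t_T$ gives $I_T\le\eta\log(1/\alpha)$.

With $B=\log\kappa+\log(1/\alpha)\sum_T|\mathsf m(T)|$, it follows that

$$\Phi(\tau^t)=(1-\eta)\Phi(\sigma^t)+\eta\log\kappa+\sum_T\mathsf m(T)I_T\ \le\ \mathsf m(\mathcal F)\,h(\eta)+B\eta.$$

Suppose $\mathsf m(\mathcal F)<1$, and choose $s\in(0,1)$ with $s\ge\mathsf m(\mathcal F)$. Then (A.1) implies

$$\log(1+\kappa t)\ \le\ \max_{0\le u\le1}\big\{s\,h(u)+u\,(B+\log t)\big\}\ =\ s\log\big(1+e^{B/s}\,t^{1/s}\big).$$

The right-hand side is $o(t)$ as $t\to0$, a contradiction. □

We apply the test twice.

### Step 1. Every self-reducible imset is non-increasing on $\mathcal K$

Let $S\ne\emptyset$, $\gamma\notin S$ and $S\cup\{\gamma\}\in\mathcal K$. By restriction, assume $N=S\cup\{\gamma\}$. Then $\mathbb L(\mathcal K)$ is the set of all distributions on $X_N$. Take $\mathcal K'=\mathcal K$, and let $\mathcal F$ be the filter generated by $S$ and $\{\gamma\}$.

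For $a\in S$, let $y^a$ be the configuration with zeros exactly at $a$ and $\gamma$. Let $\theta_N$ be constant on $\mathbf 1$ and the configurations $y^a$, and $-\infty$ elsewhere. Let the other $\theta_T$ be zero. Choose the constant so that $Z_{\mathsf c}(\theta\mid x_\gamma=0)=1$.

Condition (a) and the first part of (c) hold by construction. Condition (b) holds because no $y^a$ is all ones on a set of $\mathcal F$.

For the second part of (c), let $\sigma_\gamma(1)=0$ and $\Phi(\sigma)=0$. Suppose $\sigma_N(y^a)=0$ for some $a\in S$. Then $\sigma_a(1)=1$, so

$$Z_{\mathsf c}(\theta\mid x_\gamma=0,\ x_a=1)\ge1.$$

The configuration $y^a$ shows that $Z_{\mathsf c}(\theta\mid x_\gamma=0,\ x_a=0)>0$. These two facts contradict (4). Thus $\sigma_N$ gives positive mass to every $y^a$. A set $T\notin\mathcal F$ is a proper subset of $S$, and $y^a$ is all ones on $T$ for $a\in S\setminus T$. This proves (c).

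Lemma 5 now gives

$$1\le\mathsf m(\mathcal F)=\mathsf c(S)+1-\mathsf c(S\cup\{\gamma\}),$$

which is the claim. Together with (1), it shows that the imset of Lemma 3 is non-negative everywhere.

### Step 2. Every non-negative self-reducible imset satisfies (2)

We use induction on $n$; the case $n=1$ is trivial. By Step 1, $\mathcal K'=\{S:\mathsf c(S)>0\}$ is a complex. Let $\mathcal F$ be a filter containing $\{\gamma\}$, and put $M=N\setminus\{\gamma\}$. By induction, $\mathsf c_M\in C_M^{\mathcal K'_M}$, so Lemma 1 applies to it. Its counting numbers are

$$\mathsf m_M(T)=\mathsf m(T)+\mathsf m(T\cup\{\gamma\}).$$

*Reduction to a connected filter.* Join two sets of $\mathcal K'\cap\mathcal F$ if one contains the other. Each connected component of the resulting graph is upward closed in $\mathcal K'$. All sets containing $\gamma$ lie in the component of $\{\gamma\}$.

Let $\mathcal C$ be any other component. It is upward closed in $\mathcal K'_M$, and $T\cup\{\gamma\}\notin\mathcal K'$ for $T\in\mathcal C$. Therefore $\mathsf m(\mathcal C)=\mathsf m_M(\mathcal C)$, which is non-negative by (5). So it suffices to treat the filter generated by the component of $\{\gamma\}$. We may thus assume that $\mathcal K'\cap\mathcal F$ is connected.

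*The test model.* Let $p$ be the uniform distribution on the indicator vectors of the sets $A\subseteq N$ with $A\notin\mathcal F$, including $A=\emptyset$. Then $p_T(\mathbf 1)>0$ exactly when $T\notin\mathcal F$. In particular, $p_\gamma(1)=0$. For $T\in\mathcal K'$, define

$$\theta_T(x_T)=\begin{cases}\mathsf m(T)\log p_T(x_T)&\text{if }p_T(x_T)>0,\\ 0&\text{if }T\in\mathcal F\text{ and }x_T=\mathbf 1,\\ -\infty&\text{otherwise.}\end{cases}$$

Put $\theta_T=0$ for the other sets of $\mathcal K$.

*Condition (b).* Let $T\subset T'$ belong to $\mathcal K'\cap\mathcal F$. A configuration of $T'$ that is all ones on $T$ has $p$-probability zero, so it is permitted only if it equals $\mathbf 1$. Hence $\sigma_T(\mathbf 1)=\sigma_{T'}(\mathbf 1)$ for feasible $\sigma$. Connectedness gives (b).

*Condition (c).* Let $\sigma$ be feasible with $\sigma_\gamma(1)=0$. By (b), the support of each $\sigma_T$ lies in that of $p_T$. Both $\sigma$ and $p$ fix $x_\gamma=0$, so

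$$\Phi(\sigma)=-\sum_{T\in\mathcal K'}\mathsf m(T)\,\mathrm{KL}(\sigma_T\,\|\,p_T)=-\sum_{T\in\mathcal K'_M}\mathsf m_M(T)\,\mathrm{KL}(\sigma_T\,\|\,p_T).$$

By (5), this is at most $-\mathsf c(L)\,\mathrm{KL}(\sigma_L\,\|\,p_L)$ for every $L\in\mathcal K'_M$. Thus $\Phi(\sigma)\le0$. Since $\mathsf c(L)>0$, equality forces $\sigma_L=p_L$ for all such $L$. Every $T\in\mathcal K'\setminus\mathcal F$ lies in $M$ and has $p_T(\mathbf 1)>0$, which proves (c).

*Condition (a).* The value $\theta(\mathbf 1)$ is finite by construction. By (c), $Z_{\mathsf c}(\theta\mid x_\gamma=0)\le1$, and the marginals of $p$ on $\mathcal K$ attain this value.

Lemma 5 yields $\mathsf m(\mathcal F)\ge1$. This completes the induction and the proof of Lemma 3. □

## Appendix B. Proof of Theorem 3

We must express each $\mathsf c\in C_N^{\mathcal K}$ as a mixture of chordal graphs, when the graph of $\mathcal K$ has treewidth at most two. Assume $n\ge2$. This graph is a spanning subgraph of a *2-tree* $\Gamma$, that is, of a graph built from one edge by repeatedly joining a new node to both ends of an existing edge. Below, $e$ ranges over the edges of $\Gamma$ and $t$ over its triangles.

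**Claim.** Suppose non-negative numbers satisfy $\mathsf c(e)\le\lambda(e)$, $\mathsf c(t)\le\mathsf c(e)$ for $e\subset t$, and

$$\sum_{e\subseteq U}\lambda(e)-\sum_{t\subseteq U}\mathsf c(t)\le|U|-1\qquad\text{for all }\emptyset\neq U\subseteq N.\tag{B.1}$$

Then there is a random pair $G\subseteq G^+$ of spanning subgraphs of $\Gamma$ such that:

- $G$ is chordal, and every edge of $G^+$ outside $G$ is a bridge of $G^+$;
- each edge or triangle $S$ is complete in $G$ with probability $\mathsf c(S)$;
- each edge $e$ belongs to $G^+$ with probability $\lambda(e)$.

The theorem follows by taking $\lambda(e)=\mathsf c(e)$. Indeed, (B.1) is then the inequality (2) for the clutter of singletons of $U$, and the other hypotheses hold by Lemma 1. With probability one, the cliques of $G$ lie in $\mathcal K$.

*Proof of the claim.* For a single edge, use $0\le\mathsf c(e)\le\lambda(e)\le1$. Otherwise, let $v$ be the last node added, let $a,b$ be its neighbours, and put $t=abv$ and

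$$d=\max\{0,\ \lambda(av)+\lambda(bv)-1-\mathsf c(t)\}.$$

Delete $v$ and increase $\lambda(ab)$ by $d$. The hypotheses persist: if $d>0$, the new inequality for a set $U\supseteq\{a,b\}$ is the old one for $U\cup\{v\}$. Take the random pair given by induction.

Using additional randomness, choose an event $A$ of probability $d$ on which $ab\in G^+\setminus G$. Also choose an event $B$ of probability $\mathsf c(t)$ on which $ab\in G$. Now put $v$ back as follows.

- On $A$, replace the bridge $ab$ of $G^+$ by the path $a,v,b$.
- On $B$, add $av$ and $bv$ to both graphs.
- Outside $A\cup B$, add $av$ or $bv$ to $G^+$ on disjoint events of probabilities $\lambda(av)-d-\mathsf c(t)$ and $\lambda(bv)-d-\mathsf c(t)$.

The last two numbers are non-negative. This is clear if $d=0$, and otherwise they equal $1-\lambda(bv)$ and $1-\lambda(av)$. By the definition of $d$, their sum is at most $1-d-\mathsf c(t)$. So the required events exist, and $G^+$ has the required edge probabilities.

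Outside $B$, the edges of $G^+$ at $v$ are bridges. Add $av$ to $G$ on a part of the event $\{av\in G^+\}\setminus B$ that has probability $\mathsf c(av)-\mathsf c(t)$. Treat $bv$ in the same way.

On $B$, the neighbours of $v$ in $G$ are adjacent. Outside $B$, the node $v$ lies on no cycle. Thus $G$ is chordal, and $t$ is complete exactly on $B$. The remaining old edges of $G^+\setminus G$ are still bridges in all three cases. □

## Appendix C. Proof of Theorem 4

We construct a class $\mathcal E$ of $k$-element sets on which some $\mathsf c\in C_N^k$ equals $\frac12$, although only about a $2/(k+2)$ fraction of these sets can be complete in one chordal graph. Both parts of the theorem follow from this.

**The construction.** Fix a large integer $\ell$. Let $N_1$ have $\ell$ elements, and let $\mathcal E_1$ consist of its singletons.

Given $(N_j,\mathcal E_j)$, take two disjoint copies $(N',\mathcal E')$ and $(N'',\mathcal E'')$. For each pair $(A,B)\in\mathcal E'\times\mathcal E''$, add $\ell$ new nodes $u$, and put $A_u=A$ and $B_u=B$ for these nodes. Let $N_{j+1}$ consist of $N'$, $N''$ and the new nodes. Let $\mathcal E_{j+1}$ consist of all sets $A_u\cup\{u\}$ and $B_u\cup\{u\}$. With $n_j=|N_j|$,

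$$|\mathcal E_{j+1}|=2\ell\,|\mathcal E_j|^2,\qquad n_{j+1}=2n_j+\ell\,|\mathcal E_j|^2.$$

By induction, $|\mathcal E_j|\ge n_j\ge\ell$. Put $N=N_k$ and $\mathcal E=\mathcal E_k$. Then $|\mathcal E|\le2n$, and $|\mathcal E|/(2n)\to1$ as $\ell\to\infty$.

**The fractional point.** We construct a point of $C_{N_j}^j$ that is at least $\frac12$ on $\mathcal E_j$, with equality for $j\ge2$. For $j=1$, take the imset of the empty graph.

In the induction step, let $\mathsf m'$ and $\mathsf m''$ be the counting numbers on the two copies. Writing $\mathsf e_S$ for the unit vector at $S$, define

$$\mathsf m=\mathsf m'+\mathsf m''+\tfrac12\sum_u\Big[(\mathsf e_{A_u\cup\{u\}}-\mathsf e_{A_u})+(\mathsf e_{B_u\cup\{u\}}-\mathsf e_{B_u})\Big].$$

The difference $\mathsf e_{A_u\cup\{u\}}-\mathsf e_{A_u}$ has weight $\delta(u\in S\subseteq A_u\cup\{u\})$ on $S^\uparrow$. Hence $\mathsf c$ is non-negative, equals 1 on singletons and $\frac12$ on $\mathcal E_{j+1}$, and vanishes on sets of size above $j+1$.

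Let $\mathcal F$ be a filter containing $\{\gamma\}$. Each of the differences has non-negative weight on $\mathcal F$.

- If $\gamma\in N'$, then $\mathsf m'(\mathcal F)\ge1$ and $\mathsf m''(\mathcal F)\ge0$. The case $\gamma\in N''$ is symmetric.
- If $\gamma$ is a new node $u$, then (5) gives $\mathsf m'(\mathcal F)\ge\frac12\delta(A_u\in\mathcal F)$ and $\mathsf m''(\mathcal F)\ge\frac12\delta(B_u\in\mathcal F)$. These offset the two negative terms of $u$, and its positive terms contribute 1.

So (2) holds.

**Chordal graphs.** Let $x_j$ be the largest fraction of $\mathcal E_j$ that is complete in a chordal graph on $N_j$ with cliques of size at most $k$. Consider such a graph on $N_{j+1}$. The fraction of pairs $(A,B)$ in which $A$ or $B$ is complete is at most $1-(1-x_j)^2$.

We also bound the number of nodes $u$ for which both sets are complete. If $A\cup B$ is not complete, it contains two non-adjacent nodes. By chordality, their common neighbours are pairwise adjacent. So at most $k$ such nodes $u$ belong to the pair $(A,B)$.

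A perfect elimination ordering shows that the graph induced on $N'\cup N''$ has at most $2^kn_j$ non-empty complete sets. Hence $A\cup B$ is complete for at most $2^kn_j$ pairs. Altogether,

$$x_{j+1}\ \le\ \frac{1-(1-x_j)^2}2+\frac k{2\ell}+\frac{2^kn_j}{2|\mathcal E_j|^2}\ \le\ x_j-\frac{x_j^2}2+\frac{2^k}\ell.$$

Put $\rho_1=1$ and $\rho_{j+1}=\rho_j-\rho_j^2/2$. Then $\rho_2=\frac12$ and $1/\rho_{j+1}\ge1/\rho_j+\frac12$, so $\rho_k\le2/(k+2)$. The map $x\mapsto x-x^2/2$ is increasing and 1-Lipschitz on $[0,1]$. Therefore $x_k\le\rho_k+k2^k/\ell$, and

$$\sum_{E\in\mathcal E}\mathsf c(E)=\frac{|\mathcal E|}2,\qquad\sum_{E\in\mathcal E}\mathsf d(E)\le\Big(\frac2{k+2}+\frac{k2^k}\ell\Big)|\mathcal E|\quad\text{for all }\mathsf d\in D_N^k.\tag{C.1}$$

**Part (a).** Let $\theta$ require even parity on each $E\in\mathcal E$. The zero configuration is permitted, so $Z(\theta)\ge1$. Corollary 1 gives $Z(\theta)\le Z_{\mathsf c}(\theta)$.

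Let $\tau^*_T$ be uniform on the even configurations if $T\in\mathcal E$, and uniform on $X_T$ for the other sets of size at most $k$. This family is consistent. Every feasible $\tau$ satisfies

$$H(\tau_T)=H(\tau^*_T)-\mathrm{KL}(\tau_T\,\|\,\tau^*_T).$$

By (5), $\tau^*$ is therefore a maximizer for every $\mathsf d\in C_N^k$. The counting numbers $\mathsf m_{\mathsf d}$ of $\mathsf d$ satisfy $\sum_T\mathsf m_{\mathsf d}(T)\,|T|=n$, and $\mathsf m_{\mathsf d}(E)=\mathsf d(E)$ for $|E|=k$. Hence

$$\log_2Z_{\mathsf d}(\theta)=n-\sum_{E\in\mathcal E}\mathsf d(E).$$

Now (a) follows from (C.1) for large $\ell$.

**Part (b).** We use parity biases as in [16]. Put

$$p(x)=2^{-n}\Big(1+\frac1{2|\mathcal E|}\sum_{E\in\mathcal E}(-1)^{\sum_{a\in E}x_a}\Big).$$

This distribution is strictly positive. Its marginals on at most $k$ variables are uniform, except on the sets $E\in\mathcal E$. There the entropy is $k\log2-\beta$, with the same $\beta>0$ for all $E$. The gain of $\mathsf d\in C_N^k$ is thus $\beta\sum_{E\in\mathcal E}\mathsf d(E)$, and (b) follows from (C.1) for large $\ell$. □
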